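# On the optimal use of Hessians in stochastic approximation methods for structured bi-level optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bi-level problems whose outer and inner objectives are averages of $N$ and $J$ terms. Only the inner average is assumed strongly convex, with condition number $\kappa$. We give a stochastic method along which the outer gradient tends to zero almost surely, with no descent or growth condition on the sampled directions. Up to lower order terms, it finds an $\varepsilon$-stationary point with $O((\sqrt N\kappa^2+\sqrt J\kappa^3)\varepsilon^{-2})$ evaluations of individual terms, only $O(J\kappa^2\varepsilon^{-1})$ of which involve a Hessian matrix. The best earlier exponents of $\kappa$, obtained without Hessian matrices, are $4$ in this setting and $7/2$ when every inner term is strongly convex. For $N\le\kappa^2J$ we show that no randomized method does better. If also $J\ge\kappa^2$, we determine the complexity for every budget of Hessian evaluations, up to absolute constants.

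## 1 Introduction

The problems studied in this article are

$$\min_{x\in\mathbb R^n}\ \Phi(x)=F(x,y(x))\qquad\text{s.t.}\quad y(x)=\operatorname*{argmin}_{y\in\mathbb R^m}G(x,y),\tag{1}$$

where $F=\frac1N\sum_{i=1}^NF_i$ and $G=\frac1J\sum_{j=1}^JG_j$. The sums are long, so the cost of a method is the number of terms it evaluates.

Couellan and Wang [5] analyzed (1) when $F$ depends on $y$ alone. Their main results (Theorems 3.1 and 4.3) state that $E\|\nabla\Phi(x_k)\|\to0$ for stochastic gradient methods built on implicit differentiation. They assume that the sampled direction gives sufficient descent on average and that its error is controlled by $\|\nabla\Phi(x_k)\|$. They give no rate and leave almost sure convergence open.

Rates were obtained by Ghadimi and Wang [9], and variance reduction later led to $O(\sqrt{N+J}\,\varepsilon^{-2})$ evaluations [4, 6, 7]. Recent work concerns the inner condition number $\kappa$. Ying, Wu and Liao [14] obtain the leading term $\sqrt{N+J}\,\kappa^4\varepsilon^{-2}$. Zhou and Niu [16] obtain $\sqrt{N+J}\,\kappa^{7/2}\varepsilon^{-2}$, up to logarithms, when each $G_j$ is strongly convex. For gradient methods with $N=J=1$, the exponent $7/2$ is optimal up to logarithms [2, 15]. Both [14] and [16] leave the joint dependence on $\kappa$ and the number of terms open. Neither uses the Hessian matrices of the terms, which are available in [5]. We determine what these matrices gain and how many of them are needed.

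Write $w=(x,y)$. A family of maps $(h_j)$ is *1-Lipschitz in mean square* if the average of $\|h_j(w)-h_j(w')\|^2$ is at most $\|w-w'\|^2$. Matrices and tensors carry the operator norm.

**Assumptions:**

- **A1** $\|\nabla_yF\|\le1$, and $(\nabla F_i)$ is 1-Lipschitz in mean square.
- **A2** Each $G_j$ is $C^2$, and $(\nabla G_j)$ and $(\nabla^2G_j)$ are 1-Lipschitz in mean square.
- **A3** $G(x,\cdot)$ is $1/\kappa$-strongly convex, with $\kappa\ge1$.
- **A4** $\Phi(0)-\inf\Phi\le\Delta$ and $\|y(0)\|\le1$.

This is the normalization of [14, 16]. The terms $G_j$ need not be convex. Compared with [5], A3 quantifies the bound on the inverse Hessian used there, and the Lipschitz Hessian in A2 replaces, and implies, the assumption that $\nabla y$ is Lipschitz.

A *query* returns the value and gradient of one $F_i$ or $G_j$ at one point and, for $G_j$, one Hessian-vector product. A *Hessian query* also returns the matrix $\nabla^2G_j$. Let $Q^*(Q_H)$ be the least worst-case expected number of queries that guarantees $E\|\nabla\Phi(\hat x)\|\le\varepsilon$, when on average at most $Q_H$ of them may be Hessian queries. For $\kappa\ge8$, $N\le\kappa^2J$ and small $\varepsilon$, we prove

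$$Q^*(\infty)\asymp\frac{\sqrt J\kappa^3\Delta}{\varepsilon^2},\qquad\text{and}\qquad Q^*(Q_H)\asymp\frac{\sqrt J\kappa^3\Delta}{\varepsilon^2}\,\min\Big\{\kappa,\ 1+\frac{J\kappa^2\Delta}{\varepsilon\,Q_H}\Big\}\ \text{ if }J\ge\kappa^2.\tag{2}$$

Throughout, $c$, $C$, $\lesssim$ and $\asymp$ involve absolute constants only.

Thus, for $J\ge\kappa^2$, fewer than $J\kappa\Delta/\varepsilon$ Hessians do not change the order of the cost. About $J\kappa^2\Delta/\varepsilon$ of them save a factor $\kappa$, and further ones save nothing. These numbers are of lower order in $1/\varepsilon$. In fixed dimension we therefore also improve on [14, 16] using gradients alone (Corollary 3.2).

Section 2 collects two tools. Section 3 describes the method and proves its convergence. Section 4 proves the lower bounds. Section 5 gives a learning example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Bi-level differentiation

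Fix $\delta\ge0$. For $v\in\mathbb R^m$, put

$$D_j(w,v)=\int_0^1\nabla^2G_j(x,y+t\delta v)\,(0,v)\,dt,\qquad D=\frac1J\sum_jD_j,\qquad R=D+\nabla F.$$

For $\delta=0$, $D_j$ is a Hessian-vector product. For $\delta>0$, it is the difference quotient $(\nabla G_j(x,y+\delta v)-\nabla G_j(w))/\delta$ used in [14, 16]. Let $v(x)=-[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y(x))$. Then $\|v(x)\|\le\kappa$. The following estimates are standard [9].

**Lemma 2.1** *Under A1–A3, the maps $y(\cdot)$, $v(\cdot)$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $4\kappa^3$ and $8\kappa^3$. Moreover,*

$$\|R(w,v)-(\nabla\Phi(x),0)\|\le\|v-v(x)\|+2\kappa\|y-y(x)\|+\delta\kappa^2.\tag{3}$$

**Proof** For $\delta=0$, the implicit function theorem gives $R(x,y(x),v(x))=(\nabla\Phi(x),0)$ and $\|\nabla y\|\le\kappa$. On $\{\|v\|\le\kappa\}$, the map $R$ is 1-Lipschitz in $v$ and $2\kappa$-Lipschitz in $w$. It also lies within $\delta\kappa^2$ of its value for $\delta=0$. This gives (3).

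Take $\delta=0$. The $y$-block $[R]_y$ is $1/\kappa$-strongly monotone in $v$, and $x\mapsto(x,y(x))$ is $2\kappa$-Lipschitz. Hence $v(\cdot)$ has constant $\kappa\cdot2\kappa\cdot2\kappa$, and $\nabla\Phi$ has constant $4\kappa^3+4\kappa^2$. ∎

### 2.2 A solver for fields with a known linear part

**Lemma 2.2** *Let $\mathcal Z$ be closed and convex, $z_0\in\mathcal Z$ and $\varrho\ge1/\kappa$. Suppose that*

$$B(z)=B(z_0)+S(z-z_0)+\frac1J\sum_jn_j(z)$$

*is $1/\kappa$-strongly monotone on $\mathcal Z$. Suppose also that $B(z_0)$ and the symmetric matrix $S\succeq-\varrho I$ are known, that $n_j(z_0)=0$, and that $(n_j)$ is $\varrho$-Lipschitz in mean square on $\mathcal Z$. Let $z^\circ\in\mathcal Z$ satisfy $\langle B(z^\circ),z-z^\circ\rangle\ge0$ for all $z\in\mathcal Z$. Then $O(\kappa^2\varrho^2)$ evaluations of the $n_j$ produce $z\in\mathcal Z$ with $E\|z-z^\circ\|^2\le\|z_0-z^\circ\|^2/16$.*

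**Proof** Let $\gamma=1/(100\kappa\varrho^2)$ and $\beta=\gamma/\kappa\le1/100$. At step $t$, draw $j$ uniformly and let $z_{t+1}$ minimize over $\mathcal Z$ the strongly convex quadratic

$$\langle B(z_0)+n_j(z_t),z\rangle+\tfrac12\langle z-z_0,S(z-z_0)\rangle+\tfrac1{2\gamma}\|z-z_t\|^2.$$

Let $\bar n$ be the average of the $n_j$. Optimality and strong monotonicity give

$$\frac{\|z_{t+1}-z^\circ\|^2}\kappa\le\langle\bar n(z_{t+1})-n_j(z_t),z_{t+1}-z^\circ\rangle+\frac{\|z_t-z^\circ\|^2-\|z_{t+1}-z^\circ\|^2-\|z_{t+1}-z_t\|^2}{2\gamma}.$$

The part $\bar n(z_{t+1})-\bar n(z_t)$ contributes at most $\gamma\varrho^2\|z_{t+1}-z^\circ\|^2+\|z_{t+1}-z_t\|^2/(4\gamma)$. The part $\bar n(z_t)-n_j(z_t)$ is centered, so in expectation we may replace $z^\circ$ by $z_t$ in its inner product. It then contributes at most $\gamma\varrho^2E\|z_t-z_0\|^2+E\|z_{t+1}-z_t\|^2/(4\gamma)$. With $d_t=E\|z_t-z^\circ\|^2$, we obtain

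$$(1+1.98\beta)\,d_{t+1}\le(1+0.04\beta)\,d_t+0.04\beta\,d_0.$$

Hence $d_t\le(e^{-\beta t}+1/32)\,d_0$, and $t=\lceil4/\beta\rceil$ steps suffice. ∎

## 3 Convergence of the bi-level stochastic gradient method with reused Hessians

The method tracks $x$, $y$ and $v$ as in [6]. It uses the PAGE estimator [11] as in [4, 14], and solves shifted inner problems as in [16]. We add Hessian-based control variates, an idea from single-level optimization [10], and renew them only when the iterate has moved far enough. Reuse of old Hessians appears in [8] and, for deterministic bi-level problems, in [13].

Fix $K\in[1,\min\{\kappa,\sqrt J\}]$, and let $r=K/\kappa$ and $\delta\le\kappa^{-2}$. The method keeps estimates $\hat A,\hat D,\hat C$ of $\nabla_yG,D,\nabla F$ at the current $(w,v)$.

**Reset.** Set $\tilde w=w$ and recompute $\hat A,\hat D$ exactly. Obtain symmetric matrices $H_j$ with $\|H_j-\nabla^2G_j(\tilde w)\|\le r$, for instance by $J$ Hessian queries. Let $\bar H$ be their average.

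**Update** after a move from $(w,v)$ to $(w',v')$. Let $b=\lceil30K\sqrt J\rceil$ and $p=\min\{1,b/J\}$. If $\|w'-\tilde w\|>r$, reset at the new point. If not, recompute $\hat A,\hat D$ exactly with probability $p$. In the remaining case, add to them the averages, over $b$ independent uniform indices $j$, of

$$\begin{aligned}&[\bar H(w'-w)]_y+\big[\nabla G_j(w')-\nabla G_j(w)-H_j(w'-w)\big]_y,\\&\bar H(0,v'-v)+\big(D_j(w',v')-D_j(w,v)-H_j(0,v'-v)\big).\end{aligned}\tag{4}$$

In all cases, with $b_F=\lceil\sqrt N/\kappa\rceil$, recompute $\hat C$ with probability $b_F/N$. Otherwise add to it the average of $b_F$ samples of $\nabla F_i(w')-\nabla F_i(w)$.

> **Algorithm 1**
>
> Set $x_0=0$ and choose $y_0,v_0$ as described below. Compute $\hat C$ exactly and reset.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Set $x_{k+1}=x_k-\alpha[\hat D+\hat C]_x$. Update.
> 2. Obtain $y_{k+1}$ from $y_k$ by Lemma 2.2 for $B(y)=\hat A+\nabla_yG(x_{k+1},y)-\nabla_yG(x_{k+1},y_k)$. Update.
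> 3. Obtain $v_{k+1}$ from $v_k$ by Lemma 2.2 for $B(v)=[\hat D+\hat C+D(w_{k+1},v)-D(w_{k+1},v_k)]_y$. Update.

In step 3, take $\mathcal Z=\{\|v\|\le\kappa\}$. In step 2, if $\kappa\|\hat A\|\le r$, take for $\mathcal Z$ the ball of radius $r$ around $y_k$, which then contains the zero of $B$. In both cases $S=\bar H_{yy}$, and $n_j$ is the increment of the $j$-th term minus its linear prediction by $(H_j)_{yy}$. All points involved lie within $2r$ of $\tilde w$, so A2 allows $\varrho=3r$ and the cost is $O(K^2)$.

If $\kappa\|\hat A\|>r$, call step 2 *exceptional*. Then use $\mathcal Z=\mathbb R^m$, $S=0$, the plain increments as $n_j$, and $\varrho=1$. The cost is $O(\kappa^2)$.

To initialize, run full gradient descent on $G(0,\cdot)$. Then run projected gradient descent on $\{\|v\|\le\kappa\}$ with the field $[R(w_0,\cdot)]_y$, which is the gradient of a 1-smooth, $1/\kappa$-strongly convex function. By (3), $O(\kappa\log(2+\kappa/\Delta))$ steps give

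$$\|y_0-y(0)\|\le\sqrt{\Delta/\kappa},\qquad\|v_0-v(0)\|\lesssim\sqrt{\kappa^3\Delta}+\delta\kappa^3.\tag{5}$$

**Theorem 3.1** *Suppose that:*

1. *Assumptions A1–A4 hold,*
2. *$\alpha=c\kappa^{-3}$ for a small enough absolute constant $c$.*

*Then, for $\delta=0$, we have $\sum_{k\ge0}E\|\nabla\Phi(x_k)\|^2\lesssim\kappa^3\Delta$. In particular, $\nabla\Phi(x_k)\to0$ almost surely and in mean square.*

*Further, let $\varepsilon^2\le\min\{1,\Delta\}$, $0\le\delta\le c\varepsilon\kappa^{-3}$ and $T=\lceil C\kappa^3\Delta/\varepsilon^2\rceil$. A point $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$ satisfies $E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$. The expected numbers of Hessian queries and of all queries satisfy*

$$Q_H\lesssim J+\frac{J\kappa^2\Delta}{K\varepsilon},\qquad Q\lesssim\frac{(\sqrt N\kappa^2+K\sqrt J\kappa^3)\Delta}{\varepsilon^2}+Q_H+Q_{\rm add},$$

*where $Q_{\rm add}=N+J\kappa\log(2+\kappa/\Delta)+\kappa^5\Delta$. When $K=\kappa$, one can have $Q_H=0$.*

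**Proof** For a random sequence arising in the first $T$ iterations, write $[\![a]\!]=(\sum E\|a\|^2)^{1/2}$. This is a norm, and it is finite because there are finitely many sample paths. Put

$$\mathbf s=[\![x_{k+1}-x_k]\!],\qquad\mathbf Y=[\![y_k-y(x_k)]\!],\qquad\mathbf V=[\![v_k-v(x_k)]\!],$$

with $k=T$ included in the last two. Let $\mathbf w$ and $\mathbf v$ be the norms of the sequences of moves of $w$ and $v$. Lemma 2.1 gives

$$\mathbf w\le2\mathbf Y+2\kappa\mathbf s,\qquad\mathbf v\le2\mathbf V+4\kappa^3\mathbf s.\tag{6}$$

*Estimation errors.* Let $e_A,e_D,e_C$ be the errors of the three estimates after each update. The samples (4) are unbiased for the true increments. When no reset occurs, A2 bounds the root mean squares of their $j$-dependent parts by $3r\|w'-w\|$ and by $3r\|v'-v\|+\kappa\|w'-w\|$. A reset makes both errors zero. In either case,

$$E\|e_A'\|^2\le(1-p)\big(E\|e_A\|^2+9r^2E\|w'-w\|^2/b\big),$$

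and similarly for $e_D$ and $e_C$. Sum these inequalities, using $(1-p)/(pb)\le J/b^2\le(30K)^{-2}$ and $N/b_F^2\le\kappa^2$. This yields

$$[\![e_A]\!]\le\frac{\mathbf w}{10\kappa},\qquad[\![e_D]\!]\le\frac{\mathbf v}{10\kappa}+\kappa\mathbf w,\qquad[\![e_C]\!]\le\kappa\mathbf w.\tag{7}$$

*The inner variable.* The zero $y^\circ$ of the field in step 2 is within $\kappa\|e_A\|$ of $y(x_{k+1})$. Therefore

$$[\![y_k-y^\circ]\!]\le\mathbf Y+\kappa\mathbf s+\kappa[\![e_A]\!].\tag{8}$$

Lemma 2.2, applied conditionally, gives

$$\mathbf Y\le\|y_0-y(0)\|+\tfrac14(\mathbf Y+\kappa\mathbf s)+\tfrac54\kappa[\![e_A]\!].$$

By (6) and (7), the last term is at most $\frac14(\mathbf Y+\kappa\mathbf s)$. Using (5), we get

$$\mathbf Y+\mathbf w+[\![y_k-y^\circ]\!]\lesssim\sqrt{\Delta/\kappa}+\kappa\mathbf s.\tag{9}$$

*The adjoint variable.* In step 3, the point $v(x_{k+1})$ lies in $\mathcal Z$. By strong monotonicity, the target $v^\circ$ of the solver is within $\kappa\|B(v(x_{k+1}))\|$ of it. By (3) and Lemma 2.2,

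$$\mathbf V\le\|v_0-v(0)\|+\tfrac14(\mathbf V+4\kappa^3\mathbf s)+\tfrac54\kappa\big(2\kappa\mathbf Y+\delta\kappa^2\sqrt T+[\![e_D]\!]+[\![e_C]\!]\big).$$

After inserting (6) and (7), the coefficient of $\mathbf V$ on the right is $\frac12$. Let $g_k=[\hat D+\hat C]_x$ be the direction in step 1. Using (5), (9) and then (3), we find

$$\mathbf V+[\![g_k-\nabla\Phi(x_k)]\!]\lesssim\sqrt{\kappa^3\Delta}+\kappa^3\mathbf s+\delta\kappa^3\sqrt T.\tag{10}$$

*Descent.* For $\alpha\le1/(16\kappa^3)$, Lemma 2.1 gives

$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac\alpha2\|\nabla\Phi(x_k)\|^2-\tfrac1{4\alpha}\|x_{k+1}-x_k\|^2+\tfrac\alpha2\|g_k-\nabla\Phi(x_k)\|^2.$$

Sum over $k$ and insert (10), whose constant does not depend on $\alpha$. For $c$ small, the term in $\kappa^6\mathbf s^2$ is absorbed, and

$$[\![\nabla\Phi(x_k)]\!]^2+\kappa^6\mathbf s^2\le2\Delta/\alpha+C(\kappa^3\Delta+\delta^2\kappa^6T).$$

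This proves the bound for $\hat x$. For $\delta=0$, let $T\to\infty$. The series $\sum_k\|\nabla\Phi(x_k)\|^2$ has finite expectation, so it converges almost surely.

*Cost.* With the stated $T$ and $\delta$, the right side of (9) is $O(\sqrt{\Delta/\kappa})$. Between two resets, $w$ travels more than $r$. By Cauchy–Schwarz, the expected number of resets is at most

$$1+\sqrt{2T}\,\mathbf w/r\lesssim1+\kappa^2\Delta/(K\varepsilon).$$

An exceptional step has $\|y_k-y^\circ\|\ge\|\hat A\|>\kappa^{-2}$. By (9) and Markov's inequality, there are $O(\kappa^3\Delta)$ such steps on average. Apart from resets and exceptional steps, an iteration costs $O(K\sqrt J+K^2+\sqrt N/\kappa)$ on average, and $K^2\le K\sqrt J$.

Finally, if $K=\kappa$ then $r=1$. All the mean square bounds above then hold everywhere with $H_j=0$, so no further reset and no Hessian query is needed. This case recovers the rate of [14]. ∎

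**Corollary 3.2** *Under A1–A4, for $\varepsilon^2\le\min\{1,\Delta\}$, the same accuracy is reached using gradients only. The expected number of gradients is of order at most*

$$(\sqrt N\kappa^2+\sqrt J\kappa^3)\Delta\varepsilon^{-2}+(n+m)J(1+\kappa^2\Delta\varepsilon^{-1})+Q_{\rm add}.$$

**Proof** Take $K=1$ and $\delta>0$. Each $\nabla^2G_j$ is $\sqrt J$-Lipschitz. Coordinate differences of $\nabla G_j$ with step $r/\sqrt{(n+m)J}$ therefore give, after symmetrization, an admissible $H_j$. ∎

## 4 Optimality of the method for every Hessian budget

We hide a chain of random directions, following [1]. Spreading one direction thinly over all the terms is the dense weak hiding idea of [12]. A hierarchy of selectors, shared between the outer objective and a scalar inner variable, is used in [15], with a logarithmic loss. Our binary hierarchy has no such loss.

The ingredient that prices Hessians is a division of the chain into stages. Each stage has its own random coupling matrices, which remain invisible until that stage is reached.

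### 4.1 A hierarchical chain

Fix smooth nondecreasing functions $\chi,\phi,\sigma$ with compactly supported derivatives such that:

- $\chi(t)=t$ on $[-2,2]$, and $|\chi|\le3$;
- $\phi=0$ on $(-\infty,1]$, and $\phi=1$ on $[2,\infty)$;
- $\sigma=0$ on $(-\infty,\frac12]$, $\sigma'\ge1$ on $[1,2]$, and $\sigma\le3$.

For integers $0\le h\le L$, put $\omega_\ell=2^{7\ell/8}$ and $r_\ell=\max\{\omega_\ell,2^{\ell-|\ell-h|/8}\}$. Then $r_\ell$ is increasing, $r_0=1$, $r_h=2^h$ and $\sum_\ell2^{-\ell}r_\ell\lesssim1$. Define $E_0=12$ and $E_\ell=2E_{\ell-1}+9r_\ell$, so that $E_\ell\lesssim2^\ell$.

A *block* is an ordered list of variables. A block of level 0, or *leaf* $\tau$, consists of $s_\tau=(s_{\tau1},\dots,s_{\tau J})\in(\mathbb R^d)^J$ followed by one variable $a_i\in\mathbb R^d$. A block of level $\ell\ge1$ consists of a left and a right block of level $\ell-1$, followed by one new variable $a_i\in\mathbb R^d$. We work with one block of level $L$. The vector $a$ collects all its variables, including the $s_\tau$, and $a_*$ is the last one.

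Take unit vectors $u_i,f_{\tau j}\in\mathbb R^d$, and let $f_\tau=J^{-1/2}(f_{\tau1},\dots,f_{\tau J})$. If $a_i$ ends a block of level $\ell(i)$, put

$$t_i=\frac{\langle u_i,a_i\rangle}{r_{\ell(i)}},\qquad g_\tau=\frac{3\langle f_\tau,s_\tau\rangle}{\sqrt{1+\|s_\tau\|^2}}.$$

For a block, let $t,t',t''$ be the coordinates $t_i$ that end the block, its left half and its right half. Given functions $\pi_\tau$, define

$$\begin{aligned}\text{level }0:\quad&P=U=3+\pi_\tau+\phi(g_\tau)(3+\chi(t)),\\\text{level }\ell:\quad&P=(1-\phi(t'))P_{\rm left}+\phi(t')P_{\rm right}+U,\\&U=E_{\ell-1}\phi(t')+r_\ell\sigma(t')+r_\ell\phi(t'')(3+\chi(t)).\end{aligned}\tag{11}$$

At the top level, $P=\sum_{\mathcal B}w_{\mathcal B}U_{\mathcal B}$, summed over all blocks. The *weight* $w_{\mathcal B}$ is the product of the factors $1-\phi(t')$ or $\phi(t')$ leading to $\mathcal B$. The weights on each level sum to 1.

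Let $P^\circ$ be the function obtained with $\pi_\tau=g_\tau$, and let

$$\Pi_0(a)=\sum_\tau\frac{\|s_\tau\|^2}{16}+\sum_i\frac{\|a_i\|^2}{16\,r_{\ell(i)}}.$$

**Proposition 4.1** *If $\|\nabla(\Pi_0-P^\circ)(a)\|<1/8$, then $t_*>2$.*

**Proof** By induction, the function of a level $\ell$ block takes values in $[0,E_\ell]$. Each step of (11) is therefore nondecreasing in all its arguments. So $P^\circ$ is nondecreasing in every $t_i$ and $g_\tau$. For a variable of a block of weight 1, the partial derivative of $P^\circ$ is at least that of the block's function.

The derivative of $\Pi_0-P^\circ$ along $u_i$ is $t_i/8-r_{\ell(i)}^{-1}\partial P^\circ/\partial t_i$. Hence, for all $i$,

$$t_i>-1,\qquad\text{and}\qquad\partial P^\circ/\partial t_i\ge r_{\ell(i)}\ \Longrightarrow\ t_i>2.\tag{12}$$

We show by induction on the level that every block of weight 1 has $t>2$.

For a leaf, let $\xi=\langle f_\tau,s_\tau\rangle$, $\nu=\|s_\tau-\xi f_\tau\|$ and $\rho^2=1+\xi^2+\nu^2$. Put $\beta=24\rho^{-3}\partial P^\circ/\partial g_\tau\ge24\rho^{-3}$. The components of the gradient in $s_\tau$, along $f_\tau$ and orthogonal to it, give

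$$|\xi-\beta(1+\nu^2)|<1,\qquad\nu\,|1+\beta\xi|<1.$$

The first inequality gives $0<\beta<1+\xi$, so $\xi>-1$ and $\beta\xi\ge-1/4$. The second then gives $\nu<4/3$. If $\xi\le3/2$, then $\rho^2\le\frac{13}4(1+\nu^2)$ and $\rho<\frac94$. This gives $\beta(1+\nu^2)>3$, contradicting the first inequality. So $\xi>3/2$, hence $\nu<1$ and $g_\tau>4.5/\sqrt{4.25}>2$. Now $\phi(g_\tau)=1$, and (12) excludes $t\le2$.

Consider a higher block of weight 1. If $t'\le1$, its left half has weight 1, which forces $t'>2$, a contradiction. The term $r_\ell\sigma(t')$ and (12) exclude $1<t'\le2$. So $t'>2$, the right half has weight 1, and $t''>2$. The last term of $U$ and (12) then give $t>2$. ∎

### 4.2 Two families of bi-level problems

Let $\kappa\ge8$. The $u_i$ are uniform unit vectors. All the random objects drawn below are independent.

**Type I** (for unlimited Hessians). Let $\theta=J^{-1/2}$ and draw the $f_{\tau j}$ uniformly. In the $j$-th term we use

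$$\pi_{\tau j}=\frac{3\sqrt J\langle f_{\tau j},s_{\tau j}\rangle}{\sqrt{1+\|s_\tau\|^2}},$$

whose average over $j$ is $g_\tau$. Set $\Xi_j=0$. The variable $b$ introduced next is absent.

**Type II** (for a Hessian budget). Let $1\le K\le\min\{\kappa,\sqrt J\}$ and $\theta=c_0K/\sqrt J$, where $c_0\le1/4$ is a small absolute constant. Draw uniform unit vectors $e_\tau$ and Haar orthogonal $d\times d$ matrices $O_{\tau j}$, and set $f_{\tau j}=O_{\tau j}^\top e_\tau$. Each leaf receives an extra variable $b_\tau\in\mathbb R^d$.

A *stage* is a block of level $h$. For a stage $\mathcal S$ other than the first, let $t_{\mathcal S}$ be the coordinate just before it. This coordinate ends a left half of level at least $h$, and $\phi(t_{\mathcal S})$ is a factor of the weight of $\mathcal S$. Define

$$\pi_{\tau j}=\frac1\theta\,\chi\Big(\frac{3\langle e_\tau,b_\tau\rangle}{\sqrt{1+\|s_\tau\|^2}}\Big),$$

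$$\Xi_j=\theta\sqrt J\sum_{\mathcal S}\phi(2t_{\mathcal S})\Big[1-\phi\Big(4^{-h}\sum_{\tau\in\mathcal S}(\|s_\tau\|^2+\|b_\tau\|^2)\Big)\Big]\sum_{\tau\in\mathcal S}\langle b_\tau,O_{\tau j}s_{\tau j}\rangle.$$

For the first stage, $\phi(2t_{\mathcal S})$ is read as 1. The map $O_\tau s_\tau=J^{-1/2}\sum_jO_{\tau j}s_{\tau j}$ has norm 1, and $\langle e_\tau,O_\tau s_\tau\rangle=\langle f_\tau,s_\tau\rangle$.

**Parameters.** With large absolute constants $C_1,C_2,C_3$, set

$$\eta=\frac{768\,\varepsilon}\kappa,\quad\lambda=\frac{C_2\eta}{\theta\kappa},\quad L=\Big\lfloor\log_2\frac\Delta{C_3\lambda\eta}\Big\rfloor,\quad M=\frac{C_12^{L/8}}\theta,\quad W=8\kappa M.$$

Take $h=0$ in type I and $h=\lceil\log_2(\theta^2\sqrt J/\eta)\rceil$ in type II. Then

$$2^L\asymp\frac{\theta\kappa^3\Delta}{\varepsilon^2},\qquad\text{and in type II}\qquad2^{L-h}\asymp\frac{\kappa^2\Delta}{K\varepsilon}.\tag{13}$$

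As $\varepsilon\to0$, $M$ and $W$ grow like $\varepsilon^{-1/4}$, while in type II $2^h$ grows like $\varepsilon^{-1}$. The other factors are fixed powers of $\kappa,J,\theta,\Delta$. So there is a threshold of the form $\varepsilon_0=c\,(\kappa J(\Delta+1/\Delta))^{-C}$ such that, for $\varepsilon\le\varepsilon_0$,

$$\eta W^2\le c_1\theta,\quad2^L\ge1/\theta,\quad\lambda\le1,\quad\text{and in type II}\quad16M\le2^h\le2^{L-1}.\tag{14}$$

Here $c_1$ is an absolute constant, as small as needed below.

**The objectives.** Let $P_j$ be given by (11) with $\pi_\tau=\pi_{\tau j}$. Dropping the index $j$ means averaging over it. Split $P_j=P_j^{\rm lo}+P^{\rm hi}$, where $P_j^{\rm lo}$ collects the terms $w_{\mathcal B}U_{\mathcal B}$ of level at most $\ell_0=\lceil2\log_2\kappa\rceil$. With a new scalar variable $z$, let $\Psi_j$ be $P_j^{\rm lo}$ with each level $\ell$ term multiplied by $\omega_\ell\chi(z/\omega_\ell)$. Thus $\Psi_j=zP_j^{\rm lo}$ for $|z|\le2$.

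The penalty $\Pi_0$ is split too. Let $\Gamma$ be the diagonal matrix $\nabla^2\Pi_0$ with its entries capped at $1/(8\kappa)$. Put

$$q(a)=\Pi_0(a)-\tfrac12\langle a,\Gamma a\rangle,\qquad\mathcal H(a)=\max_{\|p\|\le M}\big(\langle p,a\rangle-\tfrac12\langle p,\Gamma^{-1}p\rangle\big).$$

Both functions are nonnegative. The gradient of $\mathcal H$ is $1/(8\kappa)$-Lipschitz and has norm at most $M$. It equals $(\Gamma^{-1}+\xi I)^{-1}a$ for some $\xi\ge0$, and $\xi=0$ if its norm is less than $M$.

Let $\zeta(a)=1-\phi(\|a\|^2/R_0^2)$, where $R_0\ge M\|\Gamma^{-1}\|$ is large and independent of $d$. With $Y=(a,b,z)$, define

$$\hat\Psi_j=\zeta\Psi_j-W^3\chi(z/W)\,\chi(q/W^2),$$

$$\mathcal G_j(X,Y)=\tfrac12\|Y\|^2-\langle X,a\rangle-\zeta\Xi_j-\eta\hat\Psi_j,\qquad\mathcal F(Y)=-z+\eta(\mathcal H-\zeta P^{\rm hi}),$$

$$G_j(x,y)=\frac{2\lambda^2}\kappa\,\mathcal G_j\Big(\frac{\kappa x}{4\lambda},\frac y\lambda\Big),\qquad F_i(y)=F(y)=\frac\lambda2\,\mathcal F\Big(\frac y\lambda\Big).$$

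**Proposition 4.2** *For $\varepsilon\le\varepsilon_0$, every realization satisfies A1–A4, and the Lipschitz bounds hold for each term separately. In type I, each $G_j(x,\cdot)$ is $1/\kappa$-strongly convex. If $\|\nabla\Phi(x)\|<4\varepsilon$, then $X=\kappa x/(4\lambda)$ satisfies*

$$\|X_*\|\le R_0+1\qquad\text{and}\qquad\langle u_*,X_*\rangle\ge1.\tag{15}$$

**Proof** *Derivative bounds.* The derivatives of order 0 to 3 of a leaf term $U$ are $O(1/\theta)$, uniformly in the dimension. At level $\ell\ge1$, $\|\nabla^pU\|\lesssim2^\ell\omega_\ell^{-p}$.

Each of $P_j^{\rm lo}$, $P^{\rm hi}$, $\Psi_j$ obeys the recursion (11) with a modified added term. Let $m_p(\ell)$ be the supremum of the norm of its $p$-th derivative at level $\ell$. The recursion takes a convex combination of the two halves, so the Leibniz rule gives

$$m_p(\ell)\le m_p(\ell-1)+C\sum_{i<p}m_i(\ell-1)\,\omega_\ell^{i-p}+\sup\|\nabla^p(\text{added term})\|.$$

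By induction on $p$, the increments $m_p(\ell)-m_p(\ell-1)$ are at most:

- $C\theta^{-1}2^\ell\omega_\ell^{-p}$ for $P_j^{\rm lo}$ and $p\le2$;
- $C2^\ell\omega_\ell^{-p}$ for $P^{\rm hi}$ and $p\le2$, and zero for $\ell\le\ell_0$;
- $C\theta^{-1}2^\ell\omega_\ell^{1-p}$ for $\Psi_j$ and $p\le3$.

Indeed, below the highest listed order these bounds grow geometrically, so each sum is comparable to its last term. At the highest order they are multiples of $2^{-3\ell/4}$, which is summable. Hence

$$\|\nabla P_j^{\rm lo}\|+\|\nabla P^{\rm hi}\|+\|\nabla^2\Psi_j\|\lesssim\frac{2^{L/8}}\theta,\qquad\|\nabla^2P_j^{\rm lo}\|+\|\nabla^3\Psi_j\|\lesssim\frac1\theta,\qquad\|\nabla^2P^{\rm hi}\|\lesssim\frac1\kappa.$$

Since the weights on a level sum to 1, we also have $|P_j^{\rm lo}|+|\partial_z\Psi_j|\lesssim\kappa^2+1/\theta$ and $|P_j|\lesssim2^L$.

The summands of $\Xi_j$ involve disjoint variables. Each is a bilinear form, cut off at radius of order $2^h$ and gated on a scale of at least $2^h$. The form has norm $\theta\sqrt J$ in $\Xi_j$ and norm $\theta$ in $\Xi$. Therefore

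$$\|\nabla^2\Xi\|\lesssim\theta,\qquad\|\nabla^2\Xi_j\|\lesssim\theta\sqrt J,\qquad\|\nabla^3\Xi_j\|\lesssim\theta\sqrt J\,2^{-h}\le\eta/\theta\quad\text{(type II)}.$$

All these functions and their derivatives are bounded independently of $d$. For $R_0$ large, multiplication by $\zeta$ therefore preserves the estimates. Choose $C_1$ so that $M\ge1$ and $\|\nabla(\zeta P)\|\le M/4$. The last term of $\hat\Psi_j$ has $p$-th derivative $O(W^{3-p})$. Consequently

$$|\partial_z\hat\Psi_j|\lesssim W^2,\qquad\|\nabla^2\hat\Psi_j\|\lesssim W,\qquad\|\nabla^3\hat\Psi_j\|\lesssim1/\theta.$$

*Assumptions A1–A3.* For small $c_0,c_1$, we have $\|\nabla^2(\zeta\Xi)\|\le\frac14$, $\|\nabla^2(\zeta\Xi_j)\|\le\frac\kappa{16}$ and $\eta\|\nabla^2\hat\Psi_j\|\le\frac14$. Thus

$$\tfrac12I\preceq\nabla^2_{YY}\mathcal G\preceq\tfrac32I,\tag{16}$$

and in type I the same holds for each $\mathcal G_j$. This gives the strong convexity claims.

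Next, $\|\nabla^2G_j\|\le\frac12+\frac2\kappa(\frac54+\frac\kappa{16})\le1$. For $C_2$ large, $\|\nabla^3G_j\|\le C\eta/(\theta\kappa\lambda)\le1$, and $\nabla F$ has Lipschitz constant at most $C\eta/(\kappa\lambda)\le1$. Finally, $\|\nabla F\|\le\frac12(1+C\eta M)\le1$.

*The inner solution.* For $|z|\le2$ we have $\hat\Psi=zZ(a,b)$, where

$$Z=\zeta P^{\rm lo}-W^2\chi(q/W^2),\qquad|Z|\lesssim W^2,\quad\|\nabla Z\|\lesssim W,\quad\|\nabla^2Z\|\lesssim1/\theta.$$

For fixed $a$, let $(b(a),z(a))$ minimize $\mathcal G$. By (16), this map is smooth and 1-Lipschitz. The equation $z=\eta\,\partial_z\hat\Psi$ and (14) give $|z|\le1$, hence $z=\eta Z$. At such points $\mathcal F=\eta\Theta$, where

$$\Theta(a,b)=\Pi(a)-\zeta P,\qquad\Pi=\mathcal H+W^2\chi(q/W^2).$$

*Assumption A4.* We have $Z(0)=3$, so $\|\nabla_Y\mathcal G(0,0)\|=3\eta$. The inner solution at $X=0$ thus has norm at most $6\eta$. Hence $\|y(0)\|\le1$, and $\Theta\le C$ at that solution. Since $\Theta\ge-C2^L$ everywhere, the initial gap is at most $C\lambda\eta2^L$. This is at most $\Delta$ for $C_3$ large.

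*Stationary points.* The $a$-part of the inner solution has, as a function of $X$, a Jacobian equal to the inverse of a Schur complement in (16). This Jacobian is symmetric and at least $\frac23I$. Also $\nabla\Phi=\frac{\eta\kappa}8\nabla_X\Theta=96\varepsilon\,\nabla_X\Theta$. So $\|\nabla\Phi(x)\|<4\varepsilon$ implies

$$\|\nabla_a[\Theta(a,b(a))]\|<1/16.\tag{17}$$

Then $\|\nabla\Pi(a)\|<M/2+1/16<M$. The gradients of both parts of $\Pi$ are coordinatewise nonnegative multiples of $a$. Hence $\|\nabla\mathcal H\|<M$, and so $\nabla\mathcal H=\Gamma a$. It follows that $\|a\|<R_0$ and that the variables entering $q$ have norm less than $W$. Therefore $\zeta=1$ and $\Pi=\Pi_0$ near $a$. In particular, $s=(s_\tau)_\tau$ has norm less than $8M$.

In type I, $\Theta=\Pi_0-P^\circ$ near $a$, and Proposition 4.1 applies.

In type II, strong convexity in $b$ gives $\|b(a)\|\le2\theta\|s\|+C\eta W\le8M$. By (14), the cutoffs in $\Xi$ equal 1 near this point. The optimality equation in $b$ then reads, near $a$,

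$$b(a)=b^\circ(a)+\eta^2Z\nabla_bZ,\qquad b^\circ_\tau(a)=\theta\,\phi(2t_{\mathcal S})\,O_\tau s_\tau\quad(\tau\in\mathcal S).$$

Thus $b-b^\circ$ is $O(\eta^2W^3)$, and its Jacobian is $O(\eta^2W^2/\theta)$. The gradient of $\Theta$ is $C/\theta$-Lipschitz, and $\|\nabla_b\Theta\|\le M$. Replacing $b$ by $b^\circ$ therefore changes the gradient in (17) by $O(\eta^2W^3/\theta)$, which is at most $1/16$ by (14).

A leaf of nonzero weight has $\phi(2t_{\mathcal S})=1$. At $b^\circ$, such a leaf has $\pi_\tau=\theta^{-1}\chi(\theta g_\tau)=g_\tau$. So $\Theta(a,b^\circ(a))=\Pi_0-P^\circ$ near $a$, and Proposition 4.1 applies again.

In both types, $\langle u_*,a_*\rangle>2$ and $\|a_*\|<R_0$. Since $\Xi$ does not involve $a_*$, the optimality equation in $a_*$ gives $\|a_*-X_*\|=\eta^2\|Z\nabla_{a_*}Z\|\le1$. This proves (15). ∎

### 4.3 The number of queries

**Proposition 4.3** *Let $J_0=\lfloor J/32\rfloor+1$. Suppose that a randomized algorithm makes at most $\bar Q=2^{L-1}J_0$ queries. In type II, suppose also that at most $2^{L-h-1}J_0$ of them are Hessian queries. Then the probability that its output satisfies (15) tends to 0 as $d\to\infty$, uniformly over such algorithms.*

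**Proof** We may let every query concern some $G_j$ and return the value and gradient of $F$ as well.

*Schedule.* The leaves become *current* in order, each for $J_0$ queries. In type II, once $J_0$ Hessian queries have been made during a stage, we pass at once to the first leaf of the next stage. At most half of the stages are cut short in this way. So the schedule lasts for at least $\bar Q$ queries.

*Ideal answers.* When $\tau$ is current, call a variable *late* if it comes after $s_\tau$. Define ideal objectives by replacing with zero the factor $\phi(g_\tau)$ and all factors $\phi(t_i)$, $\phi(2t_i)$, $\sigma(t_i)$ with $t_i$ late.

Later leaves then have weight zero, and later stages disappear from $\Xi_j$. Every late $\chi(t_i)$ is multiplied by zero. So no late $u_i$ appears in the ideal objectives.

The ideal and true objectives agree near a query point if $\|a\|>2R_0$, because $\zeta$ vanishes there. They also agree near it if

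$$g_\tau<1\qquad\text{and}\qquad t_i<\tfrac12\ \text{ for all late }i.\tag{18}$$

Run the algorithm with ideal answers. We show that a given query has $\|a\|\le2R_0$ and violates (18) with probability $o(1)$ as $d\to\infty$.

A late $u_i$ has not been used so far. By Chebyshev's inequality, the probability that $\|a\|\le2R_0$ and $t_i\ge\frac12$ is at most $16R_0^2/d$.

Call $j$ *exposed* if it has been queried since $\tau$ became current or, in type II, has received a Hessian query during the current stage. Before any query, at most $2(J_0-1)\le J/16$ indices are exposed. By Cauchy–Schwarz, they contribute at most $3/4$ to $g_\tau$. It remains to show that, for unexposed $j$, the quantity $\langle f_{\tau j},s_{\tau j}\rangle/\sqrt{1+\|s_\tau\|^2}$ tends to 0 in probability.

In type I, $f_{\tau j}$ has not been used, so this quantity has second moment at most $1/d$.

In type II, $O=O_{\tau j}$ has entered the answers only through products $O\xi$ or $O^\top\xi$, at most four per query. All of them were made before $\tau$ became current, hence before $e_\tau$ was used. Let $\mathcal V$ be spanned by the outputs of the products $O\xi$ and the inputs of the products $O^\top\xi$. This subspace has dimension at most $4\bar Q$ and is determined without $e_\tau$. So the projection of $e_\tau$ on $\mathcal V$ has second moment at most $4\bar Q/d$.

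Now condition on these products and on all randomness other than $O$. This fixes the query point. The products are unchanged when $O$ is multiplied on the left by an orthogonal matrix fixing $\mathcal V$ pointwise. By invariance of Haar measure, $O^\top$ is a uniformly distributed isometry from $\mathcal V^\perp$ onto $(O^\top\mathcal V)^\perp$. (This conditioning argument is standard; see for instance [3].) The remaining part of $e_\tau$ thus contributes a term of second moment at most $1/(d-4\bar Q)$.

The numbers of queries, indices and blocks do not depend on $d$. By a union bound, the true and ideal runs coincide with probability $1-o(1)$. The ideal run never uses $u_*$, so its output satisfies (15) with probability at most $(R_0+1)^2/d$. ∎

**Theorem 4.4** *Suppose that:*

1. *$\kappa\ge8$, $N,J\ge1$, $\Delta>0$ and $\varepsilon\le\varepsilon_0$,*
2. *a randomized algorithm returns $\hat x$ with $E\|\nabla\Phi(\hat x)\|\le\varepsilon$ on every problem satisfying A1–A4, in every dimension,*
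3. *on each such problem it makes on average at most $Q$ queries, of which at most $Q_H$ are Hessian queries.*

*Then $Q\ge c\sqrt J\kappa^3\Delta/\varepsilon^2$. Moreover, for every $K\in[1,\min\{\kappa,\sqrt J\}]$,*

$$Q\ge c\,\frac{K\sqrt J\kappa^3\Delta}{\varepsilon^2}\qquad\text{or}\qquad Q_H\ge c\,\frac{J\kappa^2\Delta}{K\varepsilon}.$$

*Both conclusions remain true if $F$ depends on $y$ alone and every term satisfies the Lipschitz bounds separately. The first remains true if, in addition, every $G_j(x,\cdot)$ is $1/\kappa$-strongly convex.*

**Proof** Use type I for the first claim and type II for the second. If a claim fails with $c$ small enough, then by (13) the expected numbers of queries are at most one eighth of the corresponding budgets in Proposition 4.3. By Markov's inequality, the algorithm respects these budgets with probability at least $3/4$.

Stop the algorithm when it is about to exceed them, and apply Proposition 4.3 with $d$ large. With probability at least $1/2$, the output of the original algorithm violates (15). By Proposition 4.2, it then has $\|\nabla\Phi(\hat x)\|\ge4\varepsilon$. So some realization of the problem has $E\|\nabla\Phi(\hat x)\|\ge2\varepsilon$, a contradiction. ∎

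**Corollary 4.5** *Both relations in (2) hold for $\kappa\ge8$, $N\le\kappa^2J$ and $\varepsilon\le c\,(\kappa J(\Delta+1/\Delta))^{-C}$.*

**Proof** In this range, the bounds of Theorem 3.1 reduce to $O(K\sqrt J\kappa^3\Delta/\varepsilon^2)$ queries and $O(J\kappa^2\Delta/(K\varepsilon))$ Hessian queries. Taking $K=1$ and using Theorem 4.4 gives the first relation.

For the second, let $J\ge\kappa^2$ and $K_0=J\kappa^2\Delta/(\varepsilon Q_H)$. For the upper bound, take $K=\max\{1,CK_0\}$ if this is at most $\kappa$. Otherwise take $K=\kappa$ and use no Hessians. For the lower bound, apply the second claim of Theorem 4.4 with $K=\min\{\kappa,cK_0/2\}$ if this is at least 1. Otherwise apply the first claim. ∎

## 5 Regularized empirical risk minimization

Let $\psi(t)=\log(1+e^{-t})$, and let the feature vectors absorb the labels. Consider

$$G_j(x,y)=\psi(\xi_j^\top y+\nu_j^\top x)+\frac{\|y\|^2}{2\kappa},\qquad F_i(y)=\psi(\bar\xi_i^{\,\top}y),$$

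with $\|(\nu_j,\xi_j)\|\le1$, $\|\bar\xi_i\|\le1$ and $\kappa\ge2$. The hyperparameter $x$ shifts the training margins and is tuned on the validation data $\bar\xi_i$.

Since $|\psi'|\le1$, $0\le\psi''\le\frac14$ and $|\psi'''|\le\frac14$, Assumptions A1–A3 hold. Assumption A4 holds with $\Delta=\Phi(0)$ once the origin of $y$ is moved to a rough solution of the training problem at $x=0$.

Here $\nabla^2G_j$ is determined by the data point and one value of $\psi''$. A Hessian query therefore reads no more data than a gradient query, and only the matrix $\bar H$ has to be stored. With $K=1$, the leading number of data accesses is $(\sqrt N\kappa^2+\sqrt J\kappa^3)\Delta/\varepsilon^2$, compared with $\sqrt{N+J}\,\kappa^{7/2}\varepsilon^{-2}$, up to logarithms, in [16] for $\Delta=O(1)$. These counts omit the linear algebra with $\bar H$. The piecewise linear losses discussed in [5] do not satisfy A2 and are not covered.

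## 6 Conclusions

Under A1–A4, a stochastic method for (1) converges almost surely without descent or growth conditions on its directions. A number of Hessian evaluations of order $1/\varepsilon$ lowers the exponent of $\kappa$ in its leading cost to 3, and this exponent is optimal. For long inner sums, (2) gives the complexity at every Hessian budget.

Some limits remain. For $J<\kappa^2$, the trade-off is matched only in the range $K\le\sqrt J$. We prove no lower bound for the term $\sqrt N\kappa^2$, which matters only when $N>\kappa^2J$. The lower bounds also require small $\varepsilon$ and large dimension.
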